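# Covering by high-level moving excursions: the min–max of spatiotemporal Gaussian random fields with long range dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A limit law is proved for $\min_{x\in T^\gamma K}\max_{0\le t\le T}Z(x,t)$, and for the time that the high-level excursions of $Z$ need to cover a growing spatial window. Here $K$ is a convex body, $\gamma>0$, and $Z$ is a stationary Gaussian field with covariance even in time. The field is twice differentiable in time. In space it has regularity index $\kappa\in(0,2]$, and its time derivative is no rougher. If the covariance is $o(\log^{-3}\|z\|)$ at lag $z$, the limit is Gumbel, on the scale $(\log T)^{-3/2}$. The normalization is explicit up to one constant, the mean inverse volume of a random set, which is evaluated for $\kappa=2$. The decay condition is sharp. For positive covariances asymptotic to $\rho\log^{-3}\|z\|$, an independent normal term appears, driven by the average of the field. Thus Berman's condition, which governs the maximum, does not suffice for the min–max.

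## 1 Introduction

### 1.1 Connections with Statistical Physics

The excursion set of a spatiotemporal field records where and when a system is in an extreme state. When extremes leave a permanent mark, as in irradiation or corrosion, the relevant pattern is the swept region $\{x:\max_{t\le T}Z(x,t)\ge u\}$. At high levels this region resembles a Boolean model whose grains accumulate over time. A basic question about such a pattern is when it covers a window $W$. This has happened by time $T$ exactly when
$$m_T=\min_{x\in W}\ \max_{0\le t\le T}Z(x,t)$$
is at least $u$. The answer depends on the last microscopic holes, which limit theorems for the excursion volume do not describe.

### 1.2 State of the art

Leonenko and Ruiz-Medina [13] study the excursion volume in $T^\gamma K\times[0,T]$ under long range dependence (LRD). For moving levels with $u^2=o(\log T)$, they reduce it to the integral of the field. They also point to a link with Boolean models that change over time. Covering takes place at levels with $u^2\sim2\log T$, beyond their range.

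For the maximum, the theory is classical. The Gumbel law holds under Berman's condition $C(z)\log\|z\|\to0$ [5, 17]. Mittal and Ylvisaker [15] showed that a normal term appears at the critical rate. Recent advances include [4, 14]. Kabluchko [12] proved max-stable limits for space–time Gaussian processes maximized over one parameter, on microscopic windows in the other.

Much less is known about the min–max. Chernoff and Teicher [6] treat arrays of independent variables. Gordon [9] and Peccati and Turchi [16] give comparison inequalities. Gumbel laws for order statistics of a fixed number of independent processes are proved in [7]. For Boolean models, Hall [10] describes the holes by Poisson polytopes, and Janson [11] proves a Gumbel law for coverage. We know of no earlier limit law for the min–max of a stationary Gaussian field over two growing continuous parameter sets.

### 1.3 Our contribution

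We obtain such a law under Conditions 1–3 below. If $C(z)\log^3\|z\|\to0$, then $m_T$ has a Gumbel limit, with no assumption on the sign of $C$. If $C>0$ and $C(z)\log^3\|z\|\to\rho\in(0,\infty)$, an independent normal term appears. It comes from the same integral that governs the excursion volume in [13].

The exponent 3 has a simple origin. At the time of covering, a typical site has been hit $\lambda\asymp\log T$ times. Shifting the field by $h$ changes this mean by about $\lambda uh$. The relevant scale is therefore $(\lambda u)^{-1}\asymp(\log T)^{-3/2}$, and a slowly varying component with variance of order $(\log T)^{-3}$ already matters.

The main difficulty is that a given site is left uncovered with polynomially small probability. This probability is needed with vanishing *relative* error, which the additive normal comparison lemma does not provide. We use Slepian comparisons with a common normal term, an idea from [15], together with an exact Rice formula for groups of sites. The passage through grids follows the general plan of Pickands [17]. Writing the constant as a mean inverse volume follows Aldous's harmonic mean principle [2].

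Fixed windows, fields that are rough in time, and covariances decaying more slowly than $\log^{-3}$ are not treated.

Section 2 contains the conditions and tools. Sections 3 and 4 estimate the probability that finitely many sites are uncovered. Section 5 reduces the problem to a grid. The limit theorems are proved in Section 6 and illustrated in Section 7.

## 2 Preliminaries

### 2.1 Conditions and notation

Let $d\ge1$. Dots denote time derivatives. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

**Condition 1.** $Z$ is a centered stationary Gaussian field on $\mathbb R^d\times\mathbb R$ with unit variance. Its covariance satisfies $C(x,\tau)=C(x,-\tau)$.

It follows that $C(-x,\tau)=C(x,\tau)$. For differentiable $Z$, it also follows that $\dot Z(\cdot,t)$ is independent of $Z(\cdot,t)$ for each $t$.

**Condition 2.** The fields $Z,\dot Z,\ddot Z$ exist and are continuous in $(x,t)$. For some $b>0$ and $\kappa\in(0,2]$, as $x\to0$,
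$$E(Z(x,0)-Z(0,0))^2\sim b\|x\|^\kappa,\qquad E(\dot Z(x,0)-\dot Z(0,0))^2=O(\|x\|^\kappa).$$

**Condition 3.** $C(z)\log^3\|z\|\to\rho\in[0,\infty)$ as $\|z\|\to\infty$. If $\rho>0$, then $C>0$ everywhere.

These conditions are assumed throughout. They imply that $|C|$ is bounded away from 1 outside every neighborhood of the origin.

Let $K$ be a compact convex set with nonempty interior. The window is $W=\Lambda K$, where $\log\Lambda/\log T\to\gamma\in(0,\infty)$ as $T\to\infty$. Put $M(x)=\max_{0\le t\le T}Z(x,t)$, so that $m_T=\min_WM$. Let $\omega^2=E\dot Z(0,0)^2$, and let $\nu(q)=\frac{\omega}{2\pi}e^{-q^2/2}$ be the upcrossing rate of the level $q$. Define
$$a=\sqrt2\,d\gamma(\log T)^{3/2},\quad \epsilon=(ba^2)^{-1/\kappa},\quad \lambda=\log(|W|\epsilon^{-d}),\quad u=\Big(2\log\frac{\omega T}{2\pi\lambda}\Big)^{1/2}.\tag{1}$$
Then $T\nu(u)=\lambda\sim d\gamma\log T$ and $a\sim\lambda u$. Write $u[w]=u+w/a$. Direct calculation gives, for large $T$,
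$$\begin{aligned}&T\nu(u[w])=\lambda-w+o(1)&&\text{for bounded }w,\\ &T\nu(u[w])\asymp\lambda,\quad T\nu(u[w])\ge\lambda-2|w|&&\text{for }|w|\le\lambda.\end{aligned}\tag{2}$$
We also set
$$\sigma_1^2=2d^2\gamma^2\rho,\qquad \sigma_2^2=\sigma_1^2/\max(1,\gamma)^3.$$

The letters $c,c'$ denote positive constants independent of $T$, which may change from line to line. Estimates are understood for large $T$. Condition 3 and Taylor's formula with step $1/a$, using $|\partial_\tau^2C|\le\omega^2$, give
$$|C(x,\tau)|\le ca^{-2},\qquad|\partial_\tau C(x,\tau)|\le ca^{-1}\qquad(|\tau|\ge\sqrt T,\ x\in\mathbb R^d).\tag{3}$$

### 2.2 Gaussian tools

We use the following standard facts about centered separable Gaussian processes, as well as Dudley's entropy bound; see [1, 3].

- *Slepian's inequality.* If $X$ and $X'$ have equal variances and $\operatorname{Cov}X\le\operatorname{Cov}X'$ pointwise, then $P(\sup X\le q)\le P(\sup X'\le q)$.
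- *Borell–TIS inequality.* If $X$ is bounded with variances at most $v$, then $P(\sup X>E\sup X+s)\le e^{-s^2/2v}$ for $s>0$.
- *Rice's formula.* For a nonnegative Borel weight $\Gamma$,
$$E\sum_{t\in I:\,Z(x,t)=q}\Gamma(t,Z)=\phi(q)\int_IE\big[|\dot Z(x,t)|\,\Gamma(t,Z)\,\big|\,Z(x,t)=q\big]\,dt.$$

For bounded continuous weights, the last formula is [3, Theorem 6.4]. It extends to Borel weights because both sides define finite measures. By Bulinskaya's lemma, for a fixed level and finitely many sites, there are almost surely no tangencies and no simultaneous crossings.

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent standard normal variables, jointly Gaussian with $Z$. Suppose that $|E\xi_iZ(z)|\le c_i$ for $z$ in a compact set $D$. Then*
$$P\big(\max_DZ\le q\,\big|\,\xi=y\big)\le2^nP\Big(\max_DZ\le q+\sum_ic_i(|y_i|+1)\Big).$$

**Proof.** Write $Z=\tilde Z+\sum_i\xi_iE[\xi_iZ]$, with $\tilde Z$ independent of $\xi$. The left side is at most $P(\max_D\tilde Z\le q+\sum c_i|y_i|)$. Intersect this event with the independent event $\{\max_i|\xi_i|\le1\}$, whose probability exceeds $2^{-n}$. ∎

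### 2.3 The limiting hole

Let $B$ be the continuous centered Gaussian field on $\mathbb R^d$ with $B(0)=0$ and $E(B(y)-B(y'))^2=\|y-y'\|^\kappa$. Take independent copies $B_j$ and an independent unit-rate Poisson process $\{h_j\}$ on $(0,\infty)$. Define
$$\mathcal V=\{y:B_j(y)<h_j\text{ for all }j\},\qquad \mathcal H=E\,|\mathcal V|^{-1}.$$
For finite $F\ni0$,
$$P(F\subset\mathcal V)=e^{-\mu(F)},\qquad\mu(F)=E\max_FB.\tag{4}$$
Only finitely many indices $j$ affect any given ball, so $\mathcal V$ is an open neighborhood of $0$. By (4), $E|\mathcal V|=\int e^{-\|y\|^{\kappa/2}/\sqrt{2\pi}}dy<\infty$. Hence $\mathcal H>0$. Its finiteness is proved in Section 6.

Let $\prec$ be the lexicographic order, and put
$$\mathcal H_\delta=\delta^{-d}P\big(y\notin\mathcal V\text{ for all }y\in\delta\mathbb Z^d\text{ with }y\prec0\big).$$

**Lemma 2.** *As $\delta\to0$, $\mathcal H_\delta\to\mathcal H$. If $\kappa=2$, then $\mathcal H=8^{-d/2}/\Gamma(1+d/2)$.*

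**Proof.** The image of $\operatorname{Law}(B)\otimes dh$, $h\in\mathbb R$, under $(B,h)\mapsto f=B-h$ is invariant under translations of the argument of $f$. Given $y\in\mathcal V$, the functions $B_j-h_j$ form a Poisson process with this intensity restricted to $\{f(0)<0,\ f(y)<0\}$. Therefore
$$E[\Psi(\mathcal V);\,y\in\mathcal V]=E[\Psi(\mathcal V+y);\,-y\in\mathcal V]$$
for every measurable $\Psi\ge0$.

Let $D^*$ be the set of points of $D$ that are lexicographically first within their coset of $\delta\mathbb Z^d$. Take $\Psi(D)=1\{0\in D^*\}/|D|$ and integrate over $y$. This gives $\mathcal H_\delta=E[\delta^{-d}|\mathcal V^*|/|\mathcal V|]$. Almost every coset meets $\mathcal V$ in a finite set, so $\delta^{-d}|\mathcal V^*|$ is the fraction of cosets that meet $\mathcal V$. This fraction is at most 1, and equals 1 for small $\delta$. Fatou's lemma proves the first claim.

If $\kappa=2$, then $B$ is linear, and $\mathcal V$ is the interior of the zero cell of a stationary isotropic Poisson hyperplane process. A unit segment meets $p=(2\pi)^{-1/2}$ hyperplanes on average. The mean inverse volume of the zero cell equals the intensity of cells, which is $(p/2)^d\pi^{d/2}/\Gamma(1+d/2)$; see [18, Sections 10.3–10.4]. ∎

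## 3 Exceedances in a time block

Let $A\subset\mathbb R^d$ be finite. An *upcrossing of $q$ by $A$* is a pair $(x,t)$ with $x\in A$, $Z(x,t)=q$, $\dot Z(x,t)>0$, and $Z(y,t)<q$ for the other $y\in A$. By Rice's formula and Condition 1, their mean number per unit time is
$$\nu_A(q)=\nu(q)\sum_{x\in A}P\big(Z(y,0)<q\text{ for }y\in A\setminus\{x\}\,\big|\,Z(x,0)=q\big)=\frac{\omega f_A(q)}{\sqrt{2\pi}},$$
where $f_A$ is the continuous density of $\max_AZ(\cdot,0)$. For any interval $I$,
$$P\big(\max_{A\times I}Z>q\big)\le\#A\,(1-\Phi(q))+|I|\,\nu_A(q).\tag{5}$$
For a pair of sites with correlation $\varrho=C(x-y,0)$,
$$\nu_{\{x,y\}}(q)=2\nu(q)\,\Phi\big(q\sqrt{(1-\varrho)/(1+\varrho)}\big).\tag{6}$$

**Lemma 3.** *For fixed finite $F\ni0$, uniformly in $x$ and in bounded $w$,*
$$T\nu_{x+\epsilon F}(u[w])=\lambda-w+\mu(F)+o(1).$$

**Proof.** Write $Z(x+\epsilon y,0)=\varrho_yZ(x,0)+D_y$, with $D$ independent of $Z(x,0)$. By Condition 2, $\varrho_y=1-O(a^{-2})$, and the covariance of $aD$ tends to that of $B$ on $F$.

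The distribution function of the maximum is $E\Phi(q-\Delta)$, where $q-\Delta=\min_y(q-D_y)/\varrho_y$. Here
$$\Delta=\max_FD+O\big(a^{-2}(q+\max_F|D|)\big),\qquad\partial_q(q-\Delta)=1+O(a^{-2}).$$
Differentiate, and use $q/a\sim1/\lambda$ at $q=u[w]$:
$$\frac{f_{x+\epsilon F}(q)}{\phi(q)}=(1+O(a^{-2}))\,Ee^{q\Delta-\Delta^2/2}=1+\frac{\mu(F)+o(1)}{\lambda}.$$
Now apply (2). ∎

Choose $c_0$ so that the correlation of $\dot Z(x,0)$ and $\dot Z(0,0)$ is at least $1-c_0\|x\|^\kappa$ for all $x$. Fix $\delta_0\in(0,1)$ so small that $16c_0\delta_0^\kappa\le1$ and, for $\|x\|,|\tau|\le\delta_0$,
$$1-C(x,0)\asymp\|x\|^\kappa,\qquad \partial^2_\tau C(x,\tau)\le-\omega^2/2.$$
Finite sets $A_1,\dots,A_k$ are called *clusters* if their diameters $D_j$ are at most $\delta_0$ and their mutual distances are at least $\delta_0$. The number and cardinalities of the clusters are fixed, and constants may depend on them.

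Put $L=T\exp(-\log^{2/3}T)$ and $\ell=L/\log^2T$. The *blocks* are the intervals $[i(L+\ell),\,i(L+\ell)+L]$, $i=0,1,\dots$, that are contained in $[0,T]$. Their union $S$ satisfies
$$|[0,T]\setminus S|=O(T/\log^2T).\tag{7}$$
Let $S_t$ be the union of the blocks at distance at least $\sqrt T$ from $t$. It omits at most one block.

**Lemma 4.** *Uniformly over blocks $I$, clusters $A_j$, and levels $q_j=u[w_j]$ with $|w_j|\le\lambda$,*
$$P\big(\max_{A_j\times I}Z>q_j\text{ for some }j\big)\ge L\sum_j\big[\nu_{A_j}(q_j)-c_0(\#A_j)^2D_j^\kappa\,\nu(q_j)\big]-o(L/T).$$

**Proof.** Call an upcrossing $(x,t)$ of $q_j$ by $A_j$ *regular* if, for every $y\in A_j$, we have $\dot Z(y,t)>0$ and $\ddot Z(y,\cdot)<0$ on $[t-\delta_0,t]$. All the paths $Z(y,\cdot)$ then increase on this interval. Hence regular upcrossings of one cluster are at least $\delta_0$ apart in time.

For standard normal $X,X'$ with correlation $\varrho$, one has $E[X;\,X>0\ge X']=(1-\varrho)/(2\sqrt{2\pi})$. By Rice's formula, upcrossings that fail the first requirement therefore have rate at most $c_0(\#A_j)^2D_j^\kappa\nu(q_j)$.

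Given $Z(x,t)=q_j$, the variables $\ddot Z(y,s)$ in the second requirement have means at most $-\omega^2q_j/2$. Their centered parts have bounded variance and bounded expected supremum. By the Borell–TIS and Cauchy–Schwarz inequalities, upcrossings that fail this requirement have rate at most $T^{-c}\nu(q_j)$.

Let $U$ count the regular upcrossings of all clusters in the interior of $I$. Since $P(U\ge1)\ge EU-EU(U-1)$, it remains to show that $EU(U-1)=o(L/T)$.

Divide $I$ into intervals of length at most $\delta_0/3$ and at least $\delta_0/6$. Each contains at most one regular upcrossing of each cluster. Two regular upcrossings thus lie on two space–time segments at distance at least $\delta_0/3$. Let $r\ge0$ bound the correlations between these segments. Borell–TIS, applied to $Z(z)+Z(z')$, shows that both segments reach their levels with probability at most $\exp(-(u-c)^2/(1+r))$.

We may always take $r=r_0$ for a fixed $r_0<1$. Fix $0<\eta<(1-r_0)/(1+r_0)$. For time gaps larger than $T^\eta$, we may take $r=O(\log^{-3}T)$. Consequently
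$$EU(U-1)\le L\,T^{\eta-2/(1+r_0)+o(1)}+L^2T^{-2}e^{c\sqrt{\log T}}=o(L/T).\qquad∎$$

## 4 Vacancy probabilities for spatiotemporal fields with LRD

Write $p(A,I,w)=P(Z\le u[w]\text{ on }A\times I)$. Below, $N,N_1,N_2,\dots$ are independent standard normal variables, independent of all fields. If $r=O(a^{-2})$, then
$$\frac{u[w]-y}{\sqrt{1-r}}=u[w'],\qquad w'=(1+O(a^{-2}))(w-ay)+O(1/\lambda).\tag{8}$$

**Proposition 1.** *Let $A$ be a union of $k$ clusters, each a single point or a pair. For all $t$ and all $w\ge0$,*
$$p(A,S_t,w)\le c\exp\Big(-k\lambda+cw-c'\sum_j\min\{\lambda,(D_j/\epsilon)^{\kappa/2}\}\Big).\tag{9}$$

**Proof.** Suppose first that $Z$ is replaced by an independent copy $Z_I$ on each block $I$. For $w>\lambda$ the bound is trivial if $c$ is large, so let $w\le\lambda$.

Use (6), the inequality $2\Phi(s)-1\ge\frac12\min(1,s)$ for $s\ge0$, and the choice of $\delta_0$. They show that the $j$th bracket in Lemma 4 is at least
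$$\nu(u[w])\big(1+c'\min\{1,uD_j^{\kappa/2}\}\big).$$
Multiply the probabilities over the blocks and use (2) and (7). Since $\lambda u\asymp\epsilon^{-\kappa/2}$, this proves (9) for independent blocks.

For $Z$ itself, put $r=\sup_{|\tau|\ge\ell}|C(x,\tau)|=O(a^{-2})$. Consider the field equal to $\sqrt{1-r}\,Z_I+\sqrt r\,N$ on each block $I$. It has unit variance, and its covariance dominates $C$. Apply Slepian's inequality and condition on $N$. By (8), the bound for independent blocks applies with $w$ replaced by $c(1+w+|N|)$. Since $Ee^{c|N|}<\infty$, (9) follows. ∎

**Proposition 2.** *Fix finite sets $F_1,\dots,F_k$ containing $0$. Let $A=\bigcup_jA_j$, where $A_j=x_j+\epsilon F_j$, and the points $x_j\in W$ have mutual distances at least $\Lambda/\log T$. Uniformly in these points, for each fixed $w$,*
$$e^{k\lambda}p(A,[0,T],w)\to\exp\Big(kw-\sum_j\mu(F_j)+\frac k2(\sigma_1^2-\sigma_2^2)+\frac{k^2}2\sigma_2^2\Big).\tag{10}$$

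**Proof.** We shall choose $r_1\ge r_2\ge0$ with $a^2r_i\to\sigma_i^2$, and put
$$\Xi_j=\sqrt{r_1-r_2}\,N_j+\sqrt{r_2}\,N.$$
By (8), $(u[w]-\Xi_j)/\sqrt{1-r_1}=u[w_j]$, where
$$w_j\to w_j^\infty=w-\sqrt{\sigma_1^2-\sigma_2^2}\,N_j-\sigma_2N.$$
The right side of (10) equals $E\exp\sum_j(w_j^\infty-\mu(F_j))$.

*Upper bound.* Take $r_1=\sup_{|\tau|\ge\ell}|C|$. If $\rho=0$, take $r_2=r_1$. If $\rho>0$, let $r_2$ be the same supremum restricted to $\|x\|\ge\Lambda/(2\log T)$. Consider the field equal to $\sqrt{1-r_1}\,Z_I+\Xi_j$ on $A_j\times I$, with one independent copy $Z_I$ for each block.

Its covariance dominates $C$. Across blocks this holds by the definition of $r_1$ and $r_2$. Within one block and one cluster it follows from $C\le1$. Within one block and across clusters it amounts to $r_2\ge r_1C$. This is clear if $r_2=r_1$. Otherwise it holds because $r_2\asymp r_1$ and $C\to0$ at these lags.

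Apply Slepian's inequality on $A\times S$, and condition on the $\Xi_j$. By Lemmas 3 and 4 and (7), the conditional probability is at most
$$\exp\Big(-k\lambda+\sum_j(w_j^\infty-\mu(F_j))+o(1)\Big).$$
By (9) for independent blocks, it is also at most $c\exp(-k\lambda+c|N|+c\sum_j|N_j|)$. Dominated convergence gives the upper bound.

*Lower bound for $\rho>0$.* Let $r_1$ be the minimum of $C$ over $\|x\|\le1$, $|\tau|\le T$. Let $r_2$ be its minimum over $\|x\|\le\operatorname{diam}W+1$, $|\tau|\le T$. Put $\vartheta=\log^{-2}T$ and
$$\tilde C=(1-\vartheta)C+\vartheta C^2.$$
This is a covariance. It multiplies $\omega^2$ by $1+\vartheta$, and $1-C$ by $1+\vartheta C$. Since $\lambda\vartheta\to0$, both (5) and Lemma 3 hold for the corresponding field.

Partition $[0,T]$ into intervals $I$ with lengths between $\frac12\log T$ and $\log T$. Consider the field equal to $\sqrt{1-r_1}\,\tilde Z_{j,I}+\Xi_j$ on $A_j\times I$, where the $\tilde Z_{j,I}$ are independent with covariance $\tilde C$. Its covariance is at most $C$. Between different pieces this is clear. Within a piece, $C\ge c(\log\log T)^{-3}$, so
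$$C-(1-r_1)\tilde C-r_1=(1-C)\big((1-r_1)\vartheta C-r_1\big)\ge0.$$

Condition on the $\Xi_j$. By (5) and Lemma 3, the exceedance probabilities of the pieces have sum at most $\sum_j(\lambda-w_j^\infty+\mu(F_j))+o(1)$. The sum of their squares tends to zero. Slepian's inequality and Fatou's lemma give the lower bound.

*Lower bound for $\rho=0$.* Let $r$ be twice the supremum of $|C(z)|$ over $\|z\|\ge\min\{\ell,\Lambda/(2\log T)\}$. Then $a^2r\to0$. The covariance of $\sqrt{1-r}\,Z+\sqrt r\,N$ is at least $C$. It is nonnegative between different sets $A_j\times I$, where $I$ runs over the blocks.

Compare this field with independent copies of $Z$ on these sets. Slepian's inequality, (5) and Lemma 3 give
$$\liminf e^{k\lambda}E\,p(A,S,w')\ge\exp\Big(kw-\sum_j\mu(F_j)\Big).$$
Here $w'$ is given by (8) with $y=\sqrt rN$, so $w'\to w$. For any $\eta>0$, Proposition 1 shows that the event $\{w'>w+\eta\}$ contributes $o(1)$. The same lower bound thus holds for $e^{k\lambda}p(A,S,w+\eta)$. As $w$ and $\eta$ are arbitrary, it holds for $e^{k\lambda}p(A,S,w)$.

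It remains to restore the gaps between blocks. Suppose that $Z\le u[w]$ on $A\times S$, but not on $A\times[0,T]$. Then some $Z(x,\cdot)$, $x\in A$, crosses $u[w]$ at a time $t\notin S$. Condition on $Z(x,t)=u[w]$ and on $\xi=\dot Z(x,t)/\omega$. By (3), Lemma 1 and Proposition 1, the conditional probability that $Z\le u[w]$ on $\{x_1,\dots,x_k\}\times S_t$ is at most $ce^{-k\lambda+c|\xi|}$. Rice's formula and (7) now give
$$p(A,S,w)-p(A,[0,T],w)\le c\,\frac{T\phi(u[w])}{\log^2T}\,e^{-k\lambda}=o(e^{-k\lambda}).\qquad∎$$

## 5 Reduction to a spatial grid

Let $\Omega_T$ be the event that the following hold for all $x,x'\in W$ with $\|x-x'\|\le\epsilon$ and all $t\in[0,T]$:
$$|\ddot Z(x,t)|\le c_1\sqrt{\log T},\qquad|\dot Z(x,t)-\dot Z(x',t)|\le\lambda^{-1/2},\qquad\min_{s\in[0,T]}Z(x,s)<u-1.$$
If $c_1$ is large, then $P(\Omega_T)\to1$. To see this, apply Borell–TIS on each of polynomially many unit cubes. In the second requirement the variance is $O(a^{-2})$, and Dudley's bound gives an expected supremum $O(a^{-1}\sqrt{\log a})$. For the third, use the time average of $Z(x,\cdot)$, whose variance is $O(\log^{-3}T)$.

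**Lemma 5.** *Fix $V\ge0$. Let $-\lambda\le v\le V$ and $0<w\le1$. For $x,x'\in W$ with $\theta=(\|x-x'\|/\epsilon)^{\kappa/2}\in(0,1]$,*
$$P\big(\Omega_T,\ M(x)\le u[v],\ M(x')>u[v+w]\big)\le c\,e^{-\lambda}e^{-c'w^2/\theta^2}.$$

**Proof.** Write $X=Z(x,\cdot)$, $X'=Z(x',\cdot)$, $q=u[v]$ and $q'=u[v+w]$. On the event in question, $X'(t)=q'$ for some $t\in[0,T]$. We bound the mean number of such times.

Let $\varrho=C(x-x',0)$, so that $1-\varrho\le c\theta^2a^{-2}$. For fixed $t$, the variables
$$\xi_1=X'(t),\qquad\xi_2=\frac{X(t)-\varrho X'(t)}{\sqrt{1-\varrho^2}},\qquad\xi_3=\frac{\dot X'(t)}{\omega}$$
are independent and standard normal. At a crossing time, $y=a(q-X(t))$ is nonnegative, and
$$w+y=a(1-\varrho)q'-a\sqrt{1-\varrho^2}\,\xi_2\le c\theta(1+|\xi_2|).\tag{11}$$

Suppose that $t\in[1,T-1]$. Since $X(t\pm1/\lambda)\le q$, Taylor's formula on $\Omega_T$ gives
$$|\dot X(t)|\le\frac{y\lambda}{a}+\frac{c\sqrt{\log T}}{\lambda}\le c(1+y)\lambda^{-1/2}.$$
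By (11) and the second requirement in $\Omega_T$,
$$|\xi_3|\le c(1+|\xi_2|)\lambda^{-1/2}.\tag{12}$$

We also need $X\le q$ on $S_t$. For $s\in S_t$, (3) gives $|E\xi_1X(s)|\le ca^{-2}$ and $|E\xi_3X(s)|\le c/a$. The increment $X-X'$ has autocovariance $2(C(0,\tau)-C(x-x',\tau))$. Hence $|C(0,\tau)-C(x-x',\tau)|\le1-\varrho$, which yields $|E\xi_2X(s)|\le c/a$. Lemma 1 and Proposition 1 now give
$$P(X\le q\text{ on }S_t\mid\xi_1=q',\xi_2,\xi_3)\le c\,e^{-\lambda+c|\xi_2|+c|\xi_3|}.$$

Apply Rice's formula with this bound and the restrictions (11) and (12). We have $T\phi(q')\le c\lambda$ and $E[|\xi_3|e^{c|\xi_3|};\,|\xi_3|\le z]\le cz^2$ for all $z>0$. The times in $[1,T-1]$ therefore contribute at most
$$c\,e^{-\lambda}E\big[(1+|\xi_2|)^2e^{c|\xi_2|};\ 1+|\xi_2|\ge w/(c\theta)\big]\le c\,e^{-\lambda}e^{-c'w^2/\theta^2}.$$
The two end intervals have total length 2 and satisfy the same bound without using (12). ∎

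Let $\mathcal G_j=W\cap2^{-j}\epsilon\mathbb Z^d$ and $\eta_j=\sum_{i\ge j}2^{-i\kappa/4}$.

**Proposition 3.** *For each $V\ge0$ there are numbers $e_j\to0$ such that, for all large $j$ and all $w\le V$,*
$$\limsup_{T\to\infty}P\big(\min_{\mathcal G_j}M>u[w],\ m_T<u[w-\eta_j]\big)\le e_j.$$

**Proof.** By convexity of $K$, every point of $W$ lies within $c2^{-i}\epsilon$ of $\mathcal G_i$. Put $w_j=w$ and $w_{i+1}=w_i-2^{-i\kappa/4}$ for $i\ge j$.

The grids are nested with dense union, and $M$ is continuous. On the stated event there is thus a first $i\ge j$ for which some $x\in\mathcal G_{i+1}$ has $M(x)\le u[w_{i+1}]$. A nearest point $x'\in\mathcal G_i$ then has $M(x')>u[w_i]$.

Since $\#\mathcal G_{i+1}\le c2^{id}e^\lambda$, Lemma 5 bounds the probability by
$$P(\Omega_T^c)+c\sum_{i\ge j}2^{id}\exp(-c'2^{i\kappa/2}).\qquad∎$$

## 6 Limit theorems for the min–max and the cover time

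Let $G$ be a Gumbel variable, with $P(G\le z)=\exp(-e^{-z})$, and let $N$ be an independent standard normal variable. Let $\zeta_T$ be the integral of $Z$ over $W\times[0,T]$, divided by its standard deviation.

**Theorem 1.** *Assume Conditions 1–3. Let $W=\Lambda K$ with $\log\Lambda/\log T\to\gamma\in(0,\infty)$, and define $a$ and $u$ by (1). Then $0<\mathcal H<\infty$, and the following hold as $T\to\infty$.*

*(i) If $\rho=0$, then*
$$a(u-m_T)\Rightarrow G+\log\mathcal H.$$

*(ii) If $\rho>0$, then*
$$\big(a(u-m_T),\ \zeta_T\big)\Rightarrow\Big(G+\log\mathcal H+\frac{\sigma_1^2-\sigma_2^2}2-\sigma_2N,\ \ N\Big).$$

**Proof.** *Step 1: the Gaussian shift.* In case (i), replace $\zeta_T$ by a standard normal variable independent of $Z$. Put $g(z)=E[\zeta_TZ(z)]$. We claim that
$$ag\to\sigma_2\quad\text{uniformly on }W\times[0,T].\tag{13}$$
In case (i), both sides vanish. In case (ii), fix $z\in W\times[0,T]$. All but a fraction $O(\log^{-4}T)$ of this domain lies at distance at least $\max(T,\Lambda)/\log^4T$ from $z$. The average of $C(z-\cdot)$ over the domain is therefore asymptotic to $\sigma_2^2/a^2$, uniformly in $z$. This proves (13).

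*Step 2: counting holes on a grid.* Fix $w$ and $j$, and put $\delta=2^{-j}$. Call $x\in\mathcal G_j$ *vacant* if $M(x)\le u[w]$. Call it a *leader* if it is vacant and no vacant $y\in\mathcal G_j$ satisfies $y\prec x$ and $\|y-x\|\le\delta_0$. The number $\mathcal N$ of leaders vanishes exactly when $\min_{\mathcal G_j}M>u[w]$.

Write $(\mathcal N)_k$ for the falling factorial. For real $s$, the Cameron–Martin formula gives
$$E[(\mathcal N)_ke^{s\zeta_T}]=e^{s^2/2}\sum_{x_1,\dots,x_k\text{ distinct}}P(x_1,\dots,x_k\text{ are leaders for }Z+sg).\tag{14}$$
By (13) and monotonicity, Propositions 1 and 2 apply to $Z+sg$, with $w$ replaced by $w-s\sigma_2$ in (10).

Distinct leaders are more than $\delta_0$ apart, so every term of (14) is at most $ce^{-k\lambda}$. Also $\#\mathcal G_j\sim\delta^{-d}e^\lambda$. We may therefore discard tuples with a point within $\delta_0$ of $\partial W$, or with two points closer than $\Lambda/\log T$. They form a vanishing fraction of all tuples.

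For the remaining tuples, replace $\delta_0$ by $R\epsilon$ in the definition of a leader, with $R$ fixed. By Proposition 1, this changes each probability by at most
$$c\,e^{-k\lambda}\Big(\sum_{y\in\delta\mathbb Z^d,\ \|y\|>R}e^{-c'\|y\|^{\kappa/2}}+\epsilon^{-d}e^{-c'\lambda}\Big).$$
The expression in parentheses vanishes as $T\to\infty$ and then $R\to\infty$.

Let $F_R=\{y\in\delta\mathbb Z^d:y\prec0,\ \|y\|\le R\}$. Inclusion–exclusion writes each modified probability as a finite signed sum of probabilities covered by Proposition 2. By (4),
$$\sum_{F\subset F_R}(-1)^{\#F}e^{-\mu(F\cup\{0\})}=P(\mathcal V\cap F_R=\emptyset)\longrightarrow\delta^d\mathcal H_\delta\qquad(R\to\infty).$$
Put $\Theta(z)=\exp(\frac12(\sigma_1^2-\sigma_2^2)-\sigma_2z)$. Collecting these limits gives
$$E[(\mathcal N)_ke^{s\zeta_T}]\to\int\big(\mathcal H_\delta e^w\Theta(z)\big)^ke^{sz}\phi(z)\,dz\qquad(k\ge0,\ s\in\mathbb R).\tag{15}$$

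*Step 3: the limit on a grid.* By (15), the measures $E[(\mathcal N)_k;\,\zeta_T\in dz]$ converge weakly to $(\mathcal H_\delta e^w\Theta(z))^k\phi(z)\,dz$. On a bounded interval $J$, the function $\Theta$ is bounded. The Bonferroni inequalities then give
$$P(\mathcal N=0,\ \zeta_T\in J)\to\Pi(\mathcal H_\delta e^w,J),\qquad\Pi(h,J)=\int_Je^{-h\Theta(z)}\phi(z)\,dz.$$
As $\zeta_T$ is standard normal, this extends to all intervals. Working jointly with $\zeta_T$ matters here, because a lognormal intensity is not determined by its moments.

*Step 4: removing the grid.* By Proposition 3, every subsequential limit of $P(m_T>u[w],\ \zeta_T\in J)$ lies between
$$\Pi(\mathcal H_\delta e^{w+2\eta_j},J)-e_j\qquad\text{and}\qquad\Pi(\mathcal H_\delta e^w,J).$$
Let $j\to\infty$. By Lemma 2, the limit exists and equals $\Pi(\mathcal He^w,J)$, understood as zero if $\mathcal H=\infty$.

To exclude that case, take $J=\mathbb R$ and fix a large $j$ with $e_j<1/2$. This choice is uniform over $w\le0$. For sufficiently negative $w$ the lower bound above is positive, so $\mathcal H<\infty$. Taking $w=-z$ identifies the stated limits. ∎

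**Remark 1.** The first coordinate of the limit in (ii) is not Gumbel with any location or scale. Its right tail is asymptotic to a multiple of $e^{-z}$, which would force unit scale, but its variance exceeds that of $G$. By convergence of types, no other normalization gives a Gumbel limit. Thus $o(\log^{-3})$ cannot be relaxed to $O(\log^{-3})$ in (i).

Define the cover time at level $q$ by
$$\mathcal T_q=\inf\{T:m_T\ge q\}.$$

**Theorem 2.** *Assume Conditions 1–3. Let $q\to\infty$ and $W=\Lambda K$, with $2\log\Lambda/q^2\to\gamma\in(0,\infty)$. Then*
$$\nu(q)\,\mathcal T_q-\log|W|-\frac d\kappa\log\frac{b\,d^2\gamma^2q^6}{4}\ \Rightarrow\ G+\log\mathcal H+\frac{\sigma_1^2-\sigma_2^2}{2}-\sigma_2N.$$
*In particular, the limit is $G+\log\mathcal H$ when $\rho=0$.*

**Proof.** Fix $z$. Choose $T$ so that the left side equals $z$ when $\mathcal T_q$ is replaced by $T$. Then $\log T\sim q^2/2$ and $a\sim d\gamma q^3/2$. Hence $T\nu(q)=\lambda+z+o(1)$, and (2) gives $q=u[-z+o(1)]$. Since $\{\mathcal T_q\le T\}=\{m_T\ge q\}$, Theorem 1 applies. ∎

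## 7 Examples

### 7.1 Example 1: the Gneiting class

Consider the nonseparable covariances [8]
$$C(x,\tau)=\psi^{-d/2}\varphi\big((\|x\|^2/\psi)^{\theta}\big),\qquad\psi=(1+p\tau^2)^\beta,$$
with $p>0$ and $\beta,\theta\in(0,1]$. Take either the Mittag-Leffler function $\varphi(s)=E_\alpha(-s)$, $0<\alpha\le1$, or $\varphi(s)=(1+\tilde cs)^{-\alpha}$, with $\alpha,\tilde c>0$. These include the members of the two families in [13] that are smooth in time.

The covariance is a smooth function of $(\|x\|^{2\theta},\tau)$. Kolmogorov's continuity criterion therefore gives Condition 2, with
$$\kappa=2\theta,\qquad b=2|\varphi'(0)|,\qquad\omega^2=p\beta d.$$
The covariance decays at least like a power, so $\rho=0$. The min–max and the cover time have Gumbel limits for every $\gamma>0$, however small the LRD exponents are.

For $d=2$ and $\theta=1$, Lemma 2 gives $\mathcal H=1/8$, and Theorem 2 becomes
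$$\frac{\omega}{2\pi}e^{-q^2/2}\,\mathcal T_q-\log\frac{b\gamma^2q^6|W|}{8}\Rightarrow G.$$

### 7.2 Example 2: critical memory

For $p>0$, let
$$C(x,\tau)=\big(1+p\log(1+\|x\|^2+\tau^2)\big)^{-3}.$$
This is a completely monotone function of $\|x\|^2+\tau^2$, and hence a covariance. It is smooth and positive. Conditions 1–3 hold with $\kappa=2$, $b=\omega^2=6p$ and $\rho=(2p)^{-3}$. Every $\rho>0$ is thus attained. These fields satisfy Berman's condition, but by Remark 1 their min–max has no Gumbel limit.

## References

1. R. J. Adler, J. E. Taylor, *Random Fields and Geometry*, Springer, 2007.
2. D. Aldous, *Probability Approximations via the Poisson Clumping Heuristic*, Springer, 1989.
3. J.-M. Azaïs, M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.
4. D. Beliaev, A. Hegde, High local maxima of stationary smooth Gaussian fields, arXiv:2602.20434.
5. S. M. Berman, Limit theorems for the maximum term in stationary sequences, *Ann. Math. Statist.* 35 (1964).
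6. H. Chernoff, H. Teicher, Limit distributions of the minimax of independent identically distributed random variables, *Trans. Amer. Math. Soc.* 116 (1965).
7. K. Dębicki, E. Hashorva, L. Ji, C. Ling, Extremes of order statistics of stationary processes, arXiv:1403.7354.
8. T. Gneiting, Nonseparable, stationary covariance functions for space–time data, *J. Amer. Statist. Assoc.* 97 (2002).
9. Y. Gordon, Some inequalities for Gaussian processes and applications, *Israel J. Math.* 50 (1985).
10. P. Hall, Distribution of size, structure and number of vacant regions in a high-intensity mosaic, *Z. Wahrsch. Verw. Gebiete* 70 (1985).
11. S. Janson, Random coverings in several dimensions, *Acta Math.* 156 (1986).
12. Z. Kabluchko, Extremes of space–time Gaussian processes, *Stochastic Process. Appl.* 119 (2009).
13. N. N. Leonenko, M. D. Ruiz-Medina, High-level moving excursions for spatiotemporal Gaussian random fields with long range dependence, arXiv:2402.09003.
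14. J. Li, S. Muirhead, The maximum of a strongly correlated Gaussian process, arXiv:2605.20700.
15. Y. Mittal, D. Ylvisaker, Limit distributions for the maxima of stationary Gaussian processes, *Stochastic Process. Appl.* 3 (1975).
16. G. Peccati, N. Turchi, The discrepancy between min–max statistics of Gaussian and Gaussian-subordinated matrices, *Stochastic Process. Appl.* 158 (2023).
17. J. Pickands III, Upcrossing probabilities for stationary Gaussian processes; Asymptotic properties of the maximum in a stationary Gaussian process, *Trans. Amer. Math. Soc.* 145 (1969).
18. R. Schneider, W. Weil, *Stochastic and Integral Geometry*, Springer, 2008.
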